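# Sample-optimal learning of linear non-Gaussian structural equation models in nearly linear time per node

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Han and Park (2025) learn a $p$-node linear non-Gaussian acyclic model (LiNGAM) from a sample of size $n$ logarithmic in $p$. Their search takes time of order $np^{d_{in}+2}$, where $d_{in}$ is the maximum indegree. This study removes the search. We show that one rank-one matrix, defined without a causal ordering, reveals the parents of any node whose own error is non-Gaussian. For weights of size at least $b$ and non-Gaussianity at least $\nu$, the resulting algorithm recovers the graph from the minimax sample size $n=\Theta(\log(p/\delta)/(b\nu)^2)$. It spends $O(np\log(2/b)+n/\nu^2)$ operations per node, whatever the indegree. Our signal condition is implied by the earlier one, and it allows Gaussian errors in every pattern that leaves the graph identifiable. A variant needs only four moments.

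## 1 Introduction

A linear structural equation model (SEM) describes causal relations through a directed acyclic graph (DAG). When the errors are independent and non-Gaussian, the observational distribution determines the graph (Shimizu et al., 2006). Most algorithms then find a causal ordering one node or layer at a time (Shimizu et al., 2011; Wang and Drton, 2020; Zhao et al., 2022).

Oh et al. (2025) prove that $n\gtrsim\tau^{-4}d_{in}\log(p/d_{in})$ observations suffice under three conditions: sub-Gaussian errors, bounded covariance eigenvalues, and a lower bound $\tau$ on a large family of dependence measures. Their algorithm enumerates candidate parent sets. They ask whether an efficient algorithm can have comparable sample complexity, and whether heavy tails can be allowed.

This study answers both questions. Suppose that $\tau$ and the eigenvalue and tail bounds are fixed, as in their optimality statement. Then every model covered by their theorem can be learned from $O(\log p)$ observations in time $O(np^2)$, the usual cost of forming a sample covariance matrix. Our guarantee also goes further in four ways.

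- It is minimax optimal jointly in the dimension, confidence level, edge strength and non-Gaussianity, with no separate factor $d_{in}$.
- It covers models, such as a chain, on which $\tau$ is exponentially small in $p$.
- It is local. The parents of one node are found in nearly linear time, even if all other errors are Gaussian.
- The $O(\log p)$ sample size and the running time persist under four moments.

Section 2 gives the setting and related work, and Section 3 the rank-one property. Section 4 presents the algorithm and its guarantees, and Section 5 lists open problems. Proofs are in the Supplementary.

## 2 Preliminaries

### 2.1 Problem Settings

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $\mathrm{Pa}(j)$ and ancestor sets $\mathrm{An}(j)$. An edge $k\to j$ is *irreducible* if it is the only directed path from $k$ to $j$. The transitive closure of the irreducible edges is the ancestor relation.

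We write $e_j$ for a standard basis vector, $[v]_l$ for a coordinate, and $\|\cdot\|$ for the Euclidean or operator norm. The data are $n$ independent copies of $X\in\mathbb R^p$. Throughout, $b,\nu\in(0,1]$ and $\delta\in(0,1/4]$.

### 2.2 Linear SEMs and Non-Gaussianity

We consider
$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j,\qquad j\in V,\tag{1}$$
with nonzero edge weights and independent centered errors of variances $\sigma_j^2\in(0,\infty)$. Put $Z_j=\epsilon_j/\sigma_j$. The model is *$K$-sub-Gaussian* if $\mathbb Ee^{tZ_j}\le e^{K^2t^2/2}$ for all $j$ and $t$.

Let $\beta_j\in\mathbb R^p$ collect the weights into $j$, and let $w_j=e_j-\beta_j$, so that $w_j^TX=\epsilon_j$. Write $X=\sum_ia_i\epsilon_i$. The vector $a_i$ lists the total effects of node $i$. It has $[a_i]_i=1$ and vanishes outside $i$ and its descendants. The covariance matrix satisfies
$$\Sigma=\sum_i\sigma_i^2a_ia_i^T,\qquad \Sigma w_i=\sigma_i^2a_i.\tag{2}$$

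The characteristic function $\phi_j$ of $Z_j$ has real part at least $7/8$ on $[-1/2,1/2]$. On this interval define
$$\psi_j=-(\log\phi_j)'',\qquad \Delta_j(s,t)=\psi_j(s+t)-\psi_j(s)-\psi_j(t)+1.$$
With $\lambda$ the eigenvalue bound of Assumption 3 below, the *non-Gaussianity* of node $j$ is
$$\nu_j=\max\{|\Delta_j(s,t)|:\ |s|,|t|\le1/(8\lambda^2)\}.$$
It is positive for every non-Gaussian error (Section 8), so no particular cumulant has to be nonzero.

### 2.3 Relevant Algorithms for Linear SEMs

The closest result is Theorem 5 of Oh et al. (2025). Let $R_{j,J}$ be the population residual of $X_j$ regressed on $X_J$. Let
$$T(U,W)=\frac{\mathrm{dcov}^2(U,W)}{\mathbb E|U-U'|\,\mathbb E|W-W'|},$$
where dcov is distance covariance and primes denote independent copies. Their signal condition is the following.

**Condition $(\mathrm S_\tau)$.** Every nonzero value of $T(R_{j,J},X_k)$, $j\notin J$, is at least $\tau$. So is every nonzero value of $T(R_{j,J},R_{k,J\cup\{j\}})$, where $J$ is a set of non-descendants of $j$ and $k\notin J$.

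Earlier high-dimensional guarantees need parental faithfulness (Wang and Drton, 2020) or incoherence (Zhao et al., 2022). Among recent methods, Laplante et al. (2026) score orderings by Wasserstein distances, and Yanashima et al. (2026) add best-subset selection to DirectLiNGAM. Schneider et al. (2026) use third moments with $n>p$, while Shah et al. (2026) assume a known common error density.

Local identification is studied by Bodik and Chavez-Demoulin (2023) and Dai et al. (2024). Models with some Gaussian errors are studied by Hoyer et al. (2008) and Cai et al. (2024). We know of no earlier algorithm for LiNGAMs with both the minimax sample size and nearly linear time per node.

## 3 New Properties of Linear SEMs

For an independent copy $X'$ of $X$, let $S=X+X'$ and $D=(X-X')/\sqrt2$. Define
$$g(v)=\mathbb Ee^{\mathrm iv^TS},\qquad \Gamma(v)=\mathbb E[DD^Te^{\mathrm iv^TS}]/g(v),$$
$$H_j(y;s,t)=\Gamma(sy+te_j)-\Gamma(sy)-\Gamma(te_j)+\Gamma(0).$$
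The matrix $-\Gamma$ is the Hessian of the log characteristic function of $X$, a known tool in independent component analysis (Yeredor, 2000; Goyal et al., 2014). We use a mixed difference of it to isolate one prescribed node.

**Proposition 1.** *Consider model (1), and suppose $|s|\,\mathrm{sd}(y^TX)+|t|\,\mathrm{sd}(X_j)\le1/2$. Put $\alpha_i=\sigma_ia_i^Ty$ and $\alpha_i'=\sigma_i[a_i]_j$.*

(i) $H_j(y;s,t)=\sum_i\Delta_i(s\alpha_i,t\alpha_i')\,\sigma_i^2a_ia_i^T$.

(ii) *If $y=\Sigma^{-1}e_j$, then $H_j(y;s,t)=\Delta_j(s/\sigma_j,t\sigma_j)\,\sigma_j^2a_ja_j^T$.*

(iii) *The vector $\widetilde X=X-a_jX_j$ is independent of $\epsilon_j$, and $X_j=\beta_j^T\widetilde X+\epsilon_j$.*

For intuition, take the chain $1\to2\to3$. The variable $X_2$ involves $\epsilon_1$ and $\epsilon_2$, whereas $[\Sigma^{-1}X]_2$ involves $\epsilon_2$ and $\epsilon_3$. The mixed difference keeps only the error that they share. The form of $\Sigma^{-1}$ used here is familiar from Loh and Bühlmann (2014) and Ghoshal and Honorio (2018).

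**Theorem 2.** *Within the class of all models (1):*

(i) *if $\epsilon_j$ is non-Gaussian, the law of $X$ determines $a_j$ and $\beta_j$;*

(ii) *the law of $X$ determines $G$ if and only if every irreducible edge has an endpoint with a non-Gaussian error.*

Unlike the setting of Hoyer et al. (2008), this class is not restricted by faithfulness.

## 4 Algorithm

Algorithm 1 follows Proposition 1. Step 1 approximately solves $\Sigma y=e_j$, and Step 2 selects frequencies at which $\Delta_j$ is large. Step 3 estimates $a_j$ by $z$ while regressing $X_j$ on $X-zX_j$.

Put $m=\lfloor n/6\rfloor$, $\ell=\log(p/\delta)$ and $\eta=\sqrt{\ell/m}$. Split the data into four batches. Batches 1 and 4 hold $m$ observations each, and batches 2 and 3 hold $m$ pairs $(X,X')$ each. Write $\widehat{\mathbb E}_r$ for the average over batch $r$. Set
$$\omega=\frac1{4\lambda^{3/2}},\quad\gamma=\frac1{18\lambda^3},\quad\kappa=\frac1{1000\lambda^4},\quad\theta_1=\kappa b,\quad\theta_2=\kappa^2b,\quad L=\Big\lceil\frac1\kappa\log\frac{48\lambda}b\Big\rceil.$$
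Let $\varepsilon>0$ be a small constant depending on $(\lambda,K)$.

The firm threshold $\mathcal T_\theta$ (Gao and Bruce, 1997) is the continuous odd function that is zero on $[0,\theta]$, affine on $[\theta,b/2]$, and the identity on $[b/2,\infty)$. The function $\mathrm{clip}$ truncates to $[-1/\eta,1/\eta]$. Scalar functions act coordinatewise, and $N_z=I-e_jz^T$.

---

**Algorithm 1: Parents and total effects of node $j$**

**Step 1) Direction estimation.** Set $f^0=0$. For the observations $X^{(1)},\dots,X^{(m)}$ of batch 1, compute in turn
$$v^r=\sinh(\eta f^{r-1}),\qquad y^r=\lambda v^r/\|v^r\|,\qquad f^r=f^{r-1}+\mathrm{clip}\big(e_j-X^{(r)}X^{(r)T}y^r\big),$$
with $y^r=0$ if $v^r=0$. Put $y=m^{-1}\sum_ry^r$.

**Step 2) Frequency selection.** With $\hat g(v)=\widehat{\mathbb E}_2e^{\mathrm iv^TS}$, let
$$h_{s,t}(S)=\frac{e^{\mathrm i(sy+te_j)^TS}}{\hat g(sy+te_j)}-\frac{e^{\mathrm isy^TS}}{\hat g(sy)}-\frac{e^{\mathrm itS_j}}{\hat g(te_j)}+1,\qquad\widehat\Delta(s,t)=\widehat{\mathbb E}_2[(y^TD)D_jh_{s,t}(S)].$$
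Maximize $|\widehat\Delta|$ over a grid of mesh $\varepsilon\nu$ in $[-\omega,\omega]^2$. If the maximum is below $\nu/2$, **abstain**. Otherwise put $h=\mathrm{Re}(h_{s,t}/\widehat\Delta(s,t))$ at the maximizer.

**Step 3) Parent estimation.** Let $\widehat H=\widehat{\mathbb E}_3[h(S)DD^T]$, $\widehat\Sigma=\widehat{\mathbb E}_4[XX^T]$ and $\rho(u)=\widehat Hu/[\widehat Hu]_j$. Start from $x=0$ and $z=\mathcal T_{\theta_2}(\rho(e_j))$, and repeat $L$ times:
$$u\leftarrow e_j-N_zx,\qquad x\leftarrow\mathcal T_{\theta_1}(x+\gamma N_z^T\widehat\Sigma u),\qquad z\leftarrow\mathcal T_{\theta_2}(\rho(u)).$$

**Return:** $x$, $z$ and $\widehat{\mathrm{Pa}}(j)=\{k:|[x]_k|>b/2\}$.

---

**Algorithm 2: The whole graph**

1. Run Algorithm 1 at every node, with $\delta/(2p)$ in place of $\delta$.
2. For each node $j$ that did not abstain, record the arrows $k\to j$ with $k\in\widehat{\mathrm{Pa}}(j)$, and $j\to l$ with $l\ne j$ and $|[z]_l|>b/2$. Their transitive closure defines $\widehat{\mathrm{An}}$.
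3. For each node $j$ that abstained, obtain $\widehat{\mathrm{Pa}}(j)$ by running Step 3 on the variables $\widehat{\mathrm{An}}(j)\cup\{j\}$, with $\widehat H=e_je_j^T$.

**Return:** the graph $\widehat G$ with parent sets $\widehat{\mathrm{Pa}}(j)$.

---

Step 1 meets the CLIME constraint (Cai et al., 2011) by Blackwell's (1956) approachability argument with an exponential potential. Klivans and Meka (2017) use related online updates for undirected models. The analysis of Step 3 shows that least squares on the true parents is an attracting fixed point. This idea comes from nonconvex penalized regression (Zhang, 2010; Loh and Wainwright, 2017).

### 4.1 Theoretical Guarantees

#### 4.1.1 Required Assumptions

**Assumption 3** (Eigenvalues). *The eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$.*

**Assumption 4** (Edgewise signal). *Every edge has $|\beta_{k,j}|\ge b$, and every irreducible edge $k\to j$ has $\max(\nu_k,\nu_j)\ge\nu$.*

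Assumption 3 is that of Oh et al. (2025). Assumption 4 is the quantitative form of the necessary and sufficient condition in Theorem 2. Below, $C_0$, $C$ and $c$ are positive constants depending only on $(\lambda,K)$.

#### 4.1.2 Consistency

**Theorem 5** (Whole graph). *Consider a $K$-sub-Gaussian model (1) satisfying Assumptions 3 and 4. If*
$$n\ge C_0\,\frac{\log(p/\delta)}{b^2\nu^2},\tag{3}$$
*then, with probability at least $1-\delta$, Algorithm 2 returns $G$ after $O(np^2\log(2/b)+np/\nu^2)$ operations.*

It follows from a guarantee for one node, which needs no signal condition elsewhere in the graph.

**Theorem 6** (One node). *Consider a $K$-sub-Gaussian model (1) satisfying Assumption 3. Suppose $d_{in}\le\lambda^2/b^2$, and $|\beta_{k,j}|\ge b$ for all $k\in\mathrm{Pa}(j)$. Algorithm 1 takes $O(np\log(2/b)+n/\nu^2)$ operations. Under (3), the following hold with probability at least $1-\delta$.*

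(i) *If $\nu_j\ge\nu$, it does not abstain.*

(ii) *If it does not abstain, then $\|x-\beta_j\|_\infty\le b/4$ and $\|z-a_j\|_\infty\le b/4$. In particular, $\widehat{\mathrm{Pa}}(j)=\mathrm{Pa}(j)$.*

**Theorem 7** (Four moments). *Replace sub-Gaussianity by $\max_i\mathbb EZ_i^4\le K^4$, and use the median-of-means variant of Section 9.4. Then Theorems 5 and 6 hold with (3) replaced by*
$$n\ge C_0\,\frac{\log(2/b)\,\log(p/(b\nu\delta))}{b^4\nu^2}.$$

The next result compares the two signal conditions.

**Proposition 8.** *For all $\lambda,K,\tau$ there are $b,\nu>0$ such that every $K$-sub-Gaussian LiNGAM satisfying Assumption 3 and $(\mathrm S_\tau)$ satisfies Assumption 4. Such a model has $d_{in}\le C/\tau^2$.*

*On the other hand, the chain with weights $1/2$ and standardized uniform errors satisfies Assumptions 3 and 4 with constants independent of $p$. It satisfies $(\mathrm S_\tau)$ only if $\tau\le C2^{-p}$.*

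For fixed $(\lambda,K,\tau)$, Theorem 5 therefore covers the whole class of Oh et al. (2025). On the chain, their sufficient sample size is at least of order $16^p$, while ours is of order $\log p$. The value of $\nu$ in Proposition 8 comes from compactness, so we do not claim that (3) is smaller for every model as $\tau\to0$.

#### 4.1.3 Sample Optimality

Let $\mathcal M$ be the class of models in Theorem 5. Assume in this subsection that $\lambda,K\ge2$, $b\le1/2$ and $\nu\le\nu_0$, where $\nu_0>0$ depends only on $\lambda$.

**Lemma 9.** *If an estimator satisfies $\Pr(\widehat G\ne G)\le\delta$ throughout $\mathcal M$, then $n\ge c\log(p/\delta)/(b\nu)^2$. This holds even on the subclass with $d_{in}=1$ and all $\nu_j\ge\nu$.*

**Corollary 10.** *The minimax sample size on $\mathcal M$ is $\Theta(\log(p/\delta)/(b\nu)^2)$, and Algorithm 2 attains it.*

This is compatible with lower bounds of order $d_{in}\log(p/d_{in})$, because Assumptions 3 and 4 force $d_{in}\le\lambda^2/b^2$.

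## 5 Conclusion

Optimal sample complexity for LiNGAMs requires neither subset search nor a sequential ordering procedure. Each non-Gaussian node can be treated on its own, in time nearly linear in the data.

Several questions remain. The algorithm takes $\lambda,K,b,\nu$ as inputs, and an adaptive version would be useful. Its constants are conservative, and we have not studied it numerically. We also do not know whether the rate (3) is attainable in the same time under four moments.

# Supplementary

## 6 Computational Complexity of Algorithm 1

We count arithmetic operations and evaluations of elementary functions. Step 1 costs $O(p)$ per observation. Step 2 first computes $y^TS$, $S_j$, $y^TD$ and $D_j$ for each pair. Each of its $O(\nu^{-2})$ grid points then costs $O(m)$.

Step 3 never forms $\widehat H$ or $\widehat\Sigma$. Each is a sum of $m$ rank-one matrices, so its product with a vector costs $O(mp)$. Since $L=O(\log(2/b))$, the total is $O(np\log(2/b)+n/\nu^2)$.

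## 7 Proof for Proposition 1

Each of the four arguments $v$ of $\Gamma$ has $\mathrm{sd}(v^TX)\le1/2$. Hence $|\sigma_ia_i^Tv|\le1/2$ for all $i$, and
$$|g(v)|=\mathbb E\cos(v^T(X-X'))\ge1-\mathrm{Var}(v^TX)\ge3/4.$$

Expand $D=\sum_i\sigma_ia_i(Z_i-Z_i')/\sqrt2$. Exchanging $Z_i$ and $Z_i'$ preserves $S$ and changes the sign of the $i$th term. So the cross terms in $\mathbb E[DD^Te^{\mathrm iv^TS}]$ vanish. For the diagonal terms,
$$\mathbb E\big[\tfrac12(Z_i-Z_i')^2e^{\mathrm it(Z_i+Z_i')}\big]=\phi_i'(t)^2-\phi_i''(t)\phi_i(t)=\phi_i(t)^2\psi_i(t).$$
By independence, $\Gamma(v)=\sum_i\psi_i(\sigma_ia_i^Tv)\sigma_i^2a_ia_i^T$. Since $\psi_i(0)=1$, this proves (i).

If $y=\Sigma^{-1}e_j$, then (2) gives $\alpha_i=[w_i]_j/\sigma_i$. This is zero unless $i$ is $j$ or a child of $j$. Also, $\alpha_i'$ is zero unless $i$ is $j$ or an ancestor of $j$. No child is an ancestor, and $\Delta_i$ vanishes when either argument is zero. This proves (ii).

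Finally, $X=a_j\epsilon_j+Y$ with $Y$ independent of $\epsilon_j$. Thus $\widetilde X=Y-a_jY_j$. Since $a_j$ vanishes on $\mathrm{Pa}(j)$, we have $\beta_j^T\widetilde X=\beta_j^TX$. This proves (iii). □

## 8 Proof for Theorem 2

We first show that $\Delta_j$ vanishes near the origin exactly when $Z_j$ is Gaussian. For a Gaussian, $\psi_j\equiv1$. Conversely, if $\Delta_j$ vanishes there, then $\psi_j-1$ is continuous and locally additive, hence locally linear. So $\phi_j=e^Q$ near zero for a polynomial $Q$.

It follows that all moments exist and that the moment series of $\phi_j$ is the Taylor series of $e^Q$. This series converges everywhere, so $\phi_j=e^Q$ on $\mathbb R$. By Marcinkiewicz's theorem, a characteristic function of this form has $\deg Q\le2$ (Lukacs, 1970, Chapter 7). Thus $Z_j$ is Gaussian.

(i) The matrix $H=H_j(\Sigma^{-1}e_j;s,t)$ depends only on the law of $X$, and it is nonzero for some admissible $(s,t)$. In every representation (1) of this law, Proposition 1 and (2) give
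$$a_j=He_j/H_{jj},\qquad w_j=\Sigma^{-1}a_j/[\Sigma^{-1}a_j]_j.$$

(ii) Suppose the condition holds, and let $G'$ be the graph of another representation. Take an irreducible edge $k\to j$ of $G$, so that $[a_k]_j=\beta_{k,j}\ne0$. By (i), either $a_k$ or $\beta_j$ is common to both representations. Hence $k$ is an ancestor of $j$ in $G'$. Every causal ordering of $G'$ is therefore one of $G$. In both models, the weights are the coefficients of the regressions on predecessors in this ordering. Thus $G'=G$.

Conversely, suppose an irreducible edge $k\to j$ has two Gaussian errors. The set $J=\mathrm{An}(j)\setminus\{k\}$ contains no descendant of $k$, so some causal ordering begins with $J,k,j$. Put
$$\epsilon_j^*=\beta_{k,j}\epsilon_k+\epsilon_j,\qquad\epsilon_k^*=\epsilon_k-\beta^*\epsilon_j^*,\qquad\beta^*=\beta_{k,j}\sigma_k^2/\mathrm{Var}(\epsilon_j^*)\ne0.\tag{4}$$
These variables are jointly Gaussian and uncorrelated, hence independent. Both $X_j-\epsilon_j^*$ and $X_k-\beta^*X_j-\epsilon_k^*$ are linear in $X_J$. This gives a representation with ordering $J,j,k,\dots$ and the edge $j\to k$. □

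## 9 Proofs for Theorems 5–7

### 9.1 Notations

We fix a small $\zeta>0$ and then a smaller $\varepsilon>0$, both depending only on $(\lambda,K)$. The constants $C,c$ below do not depend on these two choices. Taking $C_0$ large in (3) ensures
$$\eta\le\varepsilon b\nu.\tag{5}$$
"With high probability" (w.h.p.) means with probability at least $1-\delta/100$. Each proof uses fewer than 100 such events.

Assumption 3 gives
$$\lambda^{-1}\le\sigma_i^2\le\lambda,\qquad\|w_i\|\le\lambda,\qquad\|a_i\|\le\lambda.\tag{6}$$
Indeed, $1\le\|w_i\|^2\le\lambda w_i^T\Sigma w_i=\lambda\sigma_i^2\le\lambda\Sigma_{ii}\le\lambda^2$, and $\sigma_i^2a_ia_i^T\preceq\Sigma$.

In the sub-Gaussian case, $v^TX$ is sub-Gaussian with parameter $C\|v\|$, so products of two linear forms are sub-exponential. We use Bernstein's inequality in the following form. If $\xi_1,\dots,\xi_m$ are martingale differences with $\mathbb E[e^{|\xi_r|/B}\mid\text{past}]\le2$, then
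$$\Pr\Big(\Big|m^{-1}\sum_r\xi_r\Big|>CB\sqrt{t/m}\Big)\le2e^{-t},\qquad0<t\le m.\tag{7}$$
The choice $t=4\ell$ allows a union bound over $p$ coordinates.

Fix $j$, and write $a=a_j$, $\beta=\beta_j$ and $P=\mathrm{Pa}(j)$. Put $q=\lceil242\lambda^2/\theta_2^2\rceil\le C/b^2$, and define
$$\|v\|_{(q)}=\max_{|J|\le q}\|v_J\|,\qquad\|M\|_*=\max_{|J|\le2q+1}\|M_{J,J}\|.$$
If $u$ has at most $q+1$ nonzero entries, then $\|Mu\|_{(q)}\le\|M\|_*\|u\|$.

### 9.2 Proof for Theorem 6

The following lemmas are stated under the hypotheses of Theorem 6 and proved in Section 10.

**Lemma 11.** *We have $\|y\|\le\lambda$, and w.h.p. $\|\Sigma y-e_j\|_\infty\le C\eta$. Bounded fourth moments suffice for this lemma.*

**Lemma 12.** *W.h.p. the following hold. If $\nu_j\ge\nu$, Step 2 does not abstain. If it does not abstain, then $|h|\le14/\nu$ and, conditionally on batches 1 and 2,*
$$\mathbb E\widehat H=\mu(aa^T+F),\qquad\mu\ge1/(2\lambda),\qquad\|F\|\le C\varepsilon,\qquad Fw_j=0.$$

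Put $M=\widehat H/\mu$. Replacing $\widehat H$ by $M$ does not change $\rho$.

**Lemma 13.** *Fix batches 1 and 2 such that Step 2 does not abstain and the conclusion of Lemma 12 holds. Then w.h.p.:*

(G1) $\|\widehat\Sigma-\Sigma\|_*\le\zeta$ *and* $\|M-aa^T\|_*\le\zeta$.

(G2) *There are $\bar x$ supported on $P$ and $\hat\sigma^2\in[0,2\lambda]$ such that $\bar u=e_j-\bar x$ satisfies $[\widehat\Sigma\bar u]_P=0$ and*
$$\max\big\{\|\bar x-\beta\|_\infty,\ \|\widehat\Sigma\bar u-\hat\sigma^2a\|_\infty,\ \|M\bar u-a\|_\infty\big\}\le\zeta b.$$

**Lemma 14.** *Let $\widehat\Sigma$ and $M$ be any symmetric matrices satisfying (G1) and (G2). Then Step 3 returns vectors with at most $q/2$ nonzero entries each, and*
$$\|x-\beta\|_\infty\le b/4,\qquad\|z-a\|_\infty\le b/4.$$
*This remains true if each product $\widehat\Sigma u$ or $Mu$ is computed with an error of $\|\cdot\|_{(q)}$-norm at most $\zeta b\|u\|$.*

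Lemma 12 gives part (i) of Theorem 6, and Lemmas 12–14 give part (ii). The running time is computed in Section 6. □

### 9.3 Proof for Theorem 5

By (6) and Assumption 4, $d_{in}b^2\le\lambda^2$. So Theorem 6 applies at every node. Replacing $\delta$ by $\delta/(2p)$ changes $\ell$ by a bounded factor. With probability at least $1-\delta/2$, its conclusions hold at all nodes.

On this event, every recorded arrow points from an ancestor to a descendant. Every irreducible edge $k\to j$ is recorded. Indeed, if $\nu_j\ge\nu$, then $k\in\widehat{\mathrm{Pa}}(j)$. If $\nu_k\ge\nu$, the run at $k$ records it because $|[a_k]_j|=|\beta_{k,j}|\ge b$. Hence $\widehat{\mathrm{An}}=\mathrm{An}$.

The deterministic set $\mathrm{An}(j)\cup\{j\}$ carries a model (1) that satisfies Assumption 3 and has $a_j=e_j$. In this model, $M=e_je_j^T$ satisfies its parts of (G1) and (G2) with zero error. The remaining parts hold by the proof of Lemma 13. Lemma 14 and a union bound show that, except with probability $\delta/2$, all these regressions find the true parents.

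At most $pq$ arrows are recorded. A graph search from each node computes their transitive closure in $O(p^2q)=O(np^2)$ operations. Section 6 bounds the remaining cost. □

### 9.4 Proof for Theorem 7

For $N\ge Ct$ independent copies of a variable with variance $v$, and $t\ge1$, the median of $\lceil8t\rceil$ block means has error at most $C\sqrt{vt/N}$ with probability at least $1-e^{-t}$ (Lugosi and Mendelson, 2019, Theorem 2). Take $t=C\ell'$, where $\ell'=\log(p/(b\nu\delta))$. The variant makes two changes.

- In Step 2, expand $\widehat\Delta$ into its four ratios. Estimate the real and imaginary parts of each numerator $\mathbb E[(y^TD)D_je^{\mathrm iv^TS}]$ by medians of means.
- In Step 3, cut each of batches 3 and 4 into $L+1$ equal pieces. Compute each matrix-vector product by coordinatewise medians of means on a fresh piece.

Neither change increases the order of the running time.

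Independence of the errors gives $\mathbb E(v^TX)^4\le C\|v\|^4$, and Lemma 11 still applies. The denominators $\hat g$ are averages of bounded variables. By a union bound, all numerators and denominators used on the grid have error at most $C\sqrt{\ell'/m}\le C\varepsilon\nu$ w.h.p. This replaces (9) below, which is the only use of sub-Gaussianity in Lemma 12.

Apply Lemma 14 to the population matrices $\Sigma$ and $aa^T+F$. They satisfy (G1). They also satisfy (G2) with $\bar x=\beta$ and $\hat\sigma^2=\sigma_j^2$, by (2) and $Fw_j=0$. Since the pieces are fresh, w.h.p. every computed product has error at most
$$C\|u\|\nu^{-1}\sqrt{qL\ell'/m}$$
in the norm $\|\cdot\|_{(q)}$. The assumed sample size makes this at most $\zeta b\|u\|$. This proves the one-node claim. The argument of Section 9.3, with the same population matrices restricted to ancestors and $F=0$, proves the graph claim. □

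## 10 Useful Lemmas

### 10.1 Proof for Lemma 11

The bound $\|y\|\le\lambda$ is immediate. Given the past, the unclipped $r$th increment has mean $d^r=e_j-\Sigma y^r$. Each of its coordinates has second moment at most $C$, so clipping changes that coordinate's mean by at most $C\eta$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E\big[e^{\pm\eta[f^r-f^{r-1}]_l}\mid\text{past}\big]\le1\pm\eta[d^r]_l+C\eta^2.\tag{8}$$
If $v^r\ne0$, Assumption 3 gives
$$(v^r)^Td^r=[v^r]_j-\lambda\,(v^r)^T\Sigma v^r/\|v^r\|\le0.$$
The same inequality is trivial if $v^r=0$.

Let $\Phi_r=\sum_l\cosh(\eta[f^r]_l)$. By (8),
$$\mathbb E[\Phi_r\mid\text{past}]\le(1+C\eta^2)\Phi_{r-1}+\eta(v^r)^Td^r\le(1+C\eta^2)\Phi_{r-1}.$$
Thus $\mathbb E\Phi_m\le pe^{C\ell}$. Markov's inequality gives $\eta\|f^m\|_\infty\le C\ell$ w.h.p.

Next, (8) and $1+t\le e^t$ give $\mathbb E\exp(\pm\eta[f^m-\sum_rd^r]_l)\le e^{C\ell}$. Hence $\eta\|f^m-\sum_rd^r\|_\infty\le C\ell$ w.h.p. The claim follows from $\sum_rd^r=m(e_j-\Sigma y)$ and $\ell/(m\eta)=\eta$. □

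### 10.2 Proof for Lemma 12

Condition on batch 1 and the conclusion of Lemma 11. For $|s|,|t|\le\omega$, the hypothesis of Proposition 1 holds. Write $\mu_i(s,t)=\Delta_i(s\alpha_i,t\alpha_i')$.

*Population bounds.* By (2),
$$\alpha_i=\big([w_i]_j+w_i^T(\Sigma y-e_j)\big)/\sigma_i,$$
and $\|w_i\|_1\le\lambda\sqrt{d_{in}+1}\le C/b$. So (5) yields
$$|\alpha_i|\le C\varepsilon\nu\quad(i\in\mathrm{An}(j)),\qquad|\alpha_j\alpha_j'-1|\le C\varepsilon\nu.$$
Each $\psi_i$ is bounded by $C$ and $C$-Lipschitz on $[-1/2,1/2]$, because $|\phi_i|\ge7/8$ and $\mathbb E|Z_i|^3\le C$. Also, $\alpha_i'=0$ outside $\mathrm{An}(j)\cup\{j\}$. Since $\Delta_i$ vanishes on both axes, $|\mu_i|\le C\varepsilon\nu$ for every $i\ne j$.

By Cauchy–Schwarz, $\sum_i|\alpha_i\alpha_i'|\le\mathrm{sd}(y^TX)\,\mathrm{sd}(X_j)\le\lambda^2$. Therefore $y^TH_j(y;s,t)e_j=\sum_i\mu_i\alpha_i\alpha_i'$ is within $C\varepsilon\nu$ of $\mu_j(s,t)$.

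*Sampling error.* For $Q=1$ or $Q=(y^TD)D_j$, let
$$W(s,t)=(\widehat{\mathbb E}_2-\mathbb E)[Qe^{\mathrm i(sy+te_j)^TS}].$$
With suprema and integrals over $[-\omega,\omega]$ in each variable,
$$\sup|W|\le|W(0,0)|+\int|\partial_sW(s,0)|\,ds+\int|\partial_tW(0,t)|\,dt+\iint|\partial_s\partial_tW|\,ds\,dt.$$
The first term and each integrand have second moment at most $C/m$. Hence $\mathbb E\sup|W|\le C/\sqrt m$.

The $r$th Doob martingale difference of $m\sup|W|$ is bounded in modulus by $|Q_r|+\mathbb E|Q|$, where $Q_r$ is the value of $Q$ on the $r$th pair. This bound is sub-exponential and independent of the past. By (7), w.h.p.
$$\sup|W|\le C\eta\le C\varepsilon\nu.\tag{9}$$
Since $|g|\ge3/4$, all denominators have $|\hat g|\ge1/2$. Consequently $|\widehat\Delta-\mu_j|\le C\varepsilon\nu$ on the grid.

*Abstention.* Both $\alpha_j$ and $\alpha_j'$ lie in $[\lambda^{-1/2}/2,C]$. So the points $(s\alpha_j,t\alpha_j')$ cover the square that defines $\nu_j$, and $\mu_j$ is $C$-Lipschitz. The maximum of $|\widehat\Delta|$ on the grid is thus at least $\nu_j-C\varepsilon\nu$. This is at least $\nu/2$ when $\nu_j\ge\nu$.

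*The mean of $\widehat H$.* Suppose $|\widehat\Delta|\ge\nu/2$ at the selected point. Since $|h_{s,t}|\le7$, we have $|h|\le14/\nu$. Each ratio $g/\hat g$ is within $C\varepsilon\nu$ of one. The formula for $\Gamma$ in Section 7 gives, for a fresh pair,
$$\mathbb E[h_{s,t}(S)DD^T]=\sum_i\tilde\mu_i\sigma_i^2a_ia_i^T,\qquad|\tilde\mu_i-\mu_i|\le C\varepsilon\nu.$$
Thus $\mathbb E\widehat H=\sum_i\pi_i\sigma_i^2a_ia_i^T$ with $\pi_i=\mathrm{Re}(\tilde\mu_i/\widehat\Delta)$. Here $|\pi_j-1|\le C\varepsilon$, and $|\pi_i|\le C\varepsilon$ for $i\ne j$. Take
$$\mu=\pi_j\sigma_j^2,\qquad F=\mu^{-1}\sum_{i\ne j}\pi_i\sigma_i^2a_ia_i^T.$$
Then $\mu\ge1/(2\lambda)$ and $\|F\|\le C\varepsilon$ by (2). Finally, $Fw_j=0$ because $a_i^Tw_j=0$ for $i\ne j$. □

### 10.3 Proof for Lemma 13

For fixed unit vectors $u,v$, the summands of $v^TMu$ are sub-exponential with parameter $C/\nu$. Those of $v^T\widehat\Sigma u$ have parameter $C$.

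*(G1).* The norm of a symmetric $k\times k$ matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^k$ points (Vershynin, 2018, Chapter 4). It therefore suffices to control $(9p)^{2q+1}$ quadratic forms. Apply (7) with $t=Cq\ell$, which is at most $m$ by (5). W.h.p.,
$$\|\widehat\Sigma-\Sigma\|_*+\|M-\mathbb EM\|_*\le C\eta\sqrt q/\nu\le C\varepsilon.$$
Together with $\|F\|\le C\varepsilon$, this gives (G1).

*(G2).* Write the data matrix of batch 4 as $\mathbf X=\boldsymbol\epsilon a^T+\mathbf Y$, where $\boldsymbol\epsilon$ holds the errors of node $j$. Then $\mathbf Y$ is independent of $\boldsymbol\epsilon$, and $\mathbf Y_P=\mathbf X_P$. W.h.p., $\widehat\Sigma_{P,P}\succeq I/(2\lambda)$ and every column of $\mathbf Y$ has squared norm at most $2\lambda m$. This event depends only on $\mathbf Y$, on which we condition.

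Let $\bar x$ be the least squares coefficient of $\mathbf X_j$ on $\mathbf X_P$, extended by zeros. Let $\Pi$ be the projection onto the columns of $\mathbf X_P$. Both are zero if $P=\emptyset$. Since
$$[\bar x-\beta]_P=(\mathbf X_P^T\mathbf X_P)^{-1}\mathbf X_P^T\boldsymbol\epsilon,$$
the variable $v^T(\bar x-\beta)$ is sub-Gaussian with parameter $C\|v\|/\sqrt m$ for each fixed $v$. Taking $v=e_l$ and $v=Fe_l$ gives, w.h.p.,
$$\|\bar x-\beta\|_\infty+\|F(\bar x-\beta)\|_\infty\le C\eta.$$
In particular $\|\bar u\|\le C$, because $|P|\le\lambda^2/b^2$.

The normal equations give $[\widehat\Sigma\bar u]_P=0$. With $\hat\sigma^2=\|(I-\Pi)\boldsymbol\epsilon\|^2/m$,
$$\widehat\Sigma\bar u=\hat\sigma^2a+m^{-1}\mathbf Y^T(I-\Pi)\boldsymbol\epsilon.$$
W.h.p., $\hat\sigma^2\le\|\boldsymbol\epsilon\|^2/m\le2\lambda$. Each coordinate of the last term is sub-Gaussian with parameter $C/\sqrt m$, so its sup-norm is at most $C\eta$ w.h.p.

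Finally, $a^T\bar u=1$ and $Fw_j=0$ imply
$$M\bar u-a=(M-\mathbb EM)\bar u-F(\bar x-\beta).$$
Batch 3 is independent of $\bar u$. By (7), the first term has sup-norm at most $C\eta/\nu$ w.h.p. All three errors in (G2) are thus at most $C\varepsilon b\le\zeta b$. □

### 10.4 Proof for Lemma 14

*Thresholding.* Let $\theta\in\{\theta_1,\theta_2\}$ and $\|v\|_{(q)}\le11\lambda$. If $k$ entries of $v$ exceed $\theta$ in modulus, then $\min(k,q)\theta^2\le121\lambda^2$, so $k\le q/2$. Hence
$$\|\mathcal T_\theta(v)\|_0\le q/2,\qquad\|\mathcal T_\theta(v)\|\le\|v\|_{(q)},\qquad\|\mathcal T_\theta(v)\|_1\le121\lambda^2/\theta.\tag{10}$$
The slope of $\mathcal T_\theta$ is at most $(1-2\kappa)^{-1}$. For two such vectors, restricting to the union of the thresholded supports gives
$$\|\mathcal T_\theta(v)-\mathcal T_\theta(v')\|\le(1-2\kappa)^{-1}\|v-v'\|_{(q)}.\tag{11}$$
Also, $|\mathcal T_\theta(t)-t|\le\theta$ for all real $t$.

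*The map $\rho$.* Call $u$ *regular* if $\|u\|\le16\lambda^2$, $a^Tu\ge1/2$, and $u$ has at most $q/2$ nonzero entries outside $j$. By (6) and (G2),
$$\|\bar x\|\le\lambda+\zeta b\sqrt{|P|}\le2\lambda.$$
So both $\bar u$ and $e_j$ are regular. With $B=M-aa^T$,
$$\rho(u)-a=\frac{Bu-[Bu]_ja}{a^Tu+[Bu]_j}.$$
The numerator and denominator are linear in $u$. On vectors with at most $q+1$ nonzero entries, the numerator has $\|\cdot\|_{(q)}$-norm at most $C\zeta\|u\|$, and the denominator has modulus at most $C\|u\|$. On regular vectors the denominator is at least $1/4$. Thus, for regular $u$,
$$\|\rho(u)-a\|_{(q)}\le C\zeta,\qquad\|\rho(u)-\rho(\bar u)\|_{(q)}\le C\zeta\|u-\bar u\|.\tag{12}$$

*A fixed point.* Let $\bar z=\mathcal T_{\theta_2}(\rho(\bar u))$. By (G2), $\|\rho(\bar u)-a\|_\infty\le C\zeta b\le\theta_2$. Using $[a]_P=0$, (10) and (12), we obtain
$$[\bar z]_P=0,\qquad[\bar z]_j=1,\qquad\|\bar z-a\|_\infty\le2\theta_2,\qquad\|\bar z\|\le\lambda+C\zeta.$$
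In particular $\bar u=e_j-N_{\bar z}\bar x$.

The vector $N_{\bar z}^T\widehat\Sigma\bar u=\widehat\Sigma\bar u-[\widehat\Sigma\bar u]_j\bar z$ vanishes on $P$. By (G2), its sup-norm is at most $4\lambda\theta_2+C\zeta b\le\theta_1$. On $P$, the entries of $\bar x$ have modulus at least $b/2$. Hence
$$\bar x=\mathcal T_{\theta_1}(\bar v),\qquad\text{where }\bar v=\bar x+\gamma N_{\bar z}^T\widehat\Sigma\bar u.$$

*An invariant region.* Define
$$\mathcal E(x,z)=\|x-\bar x\|+\zeta^{-1/2}\|z-\bar z\|.$$
Call $(x,z)$ *admissible* if
$$[x]_j=0,\quad[z]_j=1,\quad\|x\|_0\le q/2,\quad\|x\|_1\le121\lambda^2/\theta_1,\quad\mathcal E(x,z)\le3\lambda.$$
The pair $(\bar x,\bar z)$ is admissible. So is the initial pair, since (11) and (12) bound its value of $\mathcal E$ by $2\lambda+C\sqrt\zeta$.

Let $(x,z)$ be admissible, and put $u=e_j-N_zx$ and $v=x+\gamma N_z^T\widehat\Sigma u$. Then $\|x\|\le5\lambda$, $\|z\|\le2\lambda$, $\|N_z\|\le3\lambda$ and $\|u\|\le16\lambda^2$. Moreover,
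$$|a^Tu-1|=|(z-a)^Tx|\le\|z-\bar z\|\|x\|+2\theta_2\|x\|_1\le15\lambda^2\sqrt\zeta+242\lambda^2\kappa\le1/2.$$
So $u$ is regular. Since $\|\widehat\Sigma\|_*\le2\lambda$,
$$\|v\|_{(q)}\le5\lambda+\gamma\cdot3\lambda\cdot2\lambda\cdot16\lambda^2<10.5\lambda.$$
Thus (10) and (11) apply to $v$ and $\bar v$, and by (12) to $\rho(u)$ and $\rho(\bar u)$.

*Contraction.* We have
$$u-\bar u=-N_z(x-\bar x)+e_j(z-\bar z)^T\bar x,$$
so $\|u-\bar u\|\le C\mathcal E(x,z)$. With $A=N_z^T\widehat\Sigma N_z$,
$$v-\bar v=(I-\gamma A)(x-\bar x)+\gamma N_z^T\widehat\Sigma e_j\,(z-\bar z)^T\bar x-\gamma[\widehat\Sigma\bar u]_j(z-\bar z).\tag{13}$$
The last two terms have $\|\cdot\|_{(q)}$-norm at most $C\|z-\bar z\|$. The first has zero $j$th entry, because $N_ze_j=0$.

If $[d]_j=0$, then $\|d\|\le\|N_zd\|\le3\lambda\|d\|$. By (G1), for $j\notin J$ and $|J|\le2q$, the eigenvalues of $A_{J,J}$ therefore lie in $[1/(2\lambda),18\lambda^3]$. Hence
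$$\|I-\gamma A_{J,J}\|\le1-1/(36\lambda^4)\le1-4\kappa.$$
Choose $J$ to contain the support of $x-\bar x$ and the $q$ largest nonzero entries of the first term in (13). This gives
$$\|v-\bar v\|_{(q)}\le(1-4\kappa)\|x-\bar x\|+C\|z-\bar z\|.$$
By (11) and (12), the next pair satisfies
$$\|x^+-\bar x\|\le(1-2\kappa)\|x-\bar x\|+C\|z-\bar z\|,\qquad\|z^+-\bar z\|\le C\zeta\,\mathcal E(x,z).$$

Errors in the products change $v$ and $\rho(u)$ by at most $C\zeta b$ in $\|\cdot\|_{(q)}$. Their $j$th entries remain $0$ and $1$, and their norms remain below $11\lambda$. The errors therefore add at most $C\zeta b$ to each of the last two bounds, and the initial pair stays admissible. For small $\zeta$,
$$\mathcal E(x^+,z^+)\le(1-2\kappa+C\sqrt\zeta)\,\mathcal E(x,z)+C\sqrt\zeta\,b\le(1-\kappa)\,\mathcal E(x,z)+\kappa b/16.$$
Together with (10), this shows that $(x^+,z^+)$ is admissible.

After $L$ iterations, $\mathcal E\le3\lambda e^{-\kappa L}+b/16\le b/8$. The error bounds follow from $\|\bar x-\beta\|_\infty\le\zeta b$ and $\|\bar z-a\|_\infty\le2\theta_2$. Sparsity follows from (10). □

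## 11 Proof for Proposition 8

For independent copies $(U',W')$ and $(U'',W'')$ of $(U,W)$,
$$\mathrm{dcov}^2(U,W)=\mathbb E[|U-U'||W-W'|]+\mathbb E|U-U'|\,\mathbb E|W-W'|-2\mathbb E[|U-U'||W-W''|].$$
This is zero exactly when $U$ and $W$ are independent (Székely et al., 2007). Cauchy–Schwarz gives
$$|\mathrm{dcov}^2(U,W)-\mathrm{dcov}^2(\tilde U,W)|\le8\,\mathrm{sd}(U-\tilde U)\,\mathrm{sd}(W).$$
So $T$ is $L^2$-continuous at nonconstant pairs.

For a linear form $U$ in the errors, Hölder's inequality and the fourth-moment bound give $\mathbb E|U-U'|\ge c\,\mathrm{sd}(U)$. Hence, for linear forms with $\tilde U$ independent of $W$,
$$T(U,W)\le C\,\mathrm{sd}(U-\tilde U)/\mathrm{sd}(U).\tag{14}$$

*Weights.* For an edge $k\to j$, take $J=\mathrm{Pa}(j)\setminus\{k\}$. Then $R_{j,J}=\epsilon_j+\beta_{k,j}R_{k,J}$ is correlated with $X_k$. By $(\mathrm S_\tau)$ and (14) with $\tilde U=\epsilon_j$,
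$$\tau\le T(R_{j,J},X_k)\le C|\beta_{k,j}|.$$
So we may take $b=\min(1,c\tau)$, and (6) gives $d_{in}\le C/\tau^2$.

*Non-Gaussianity.* For an irreducible edge $k\to j$, take $J=(\mathrm{Pa}(j)\cup\mathrm{Pa}(k))\setminus\{k\}$. This set contains no descendant of $k$. Thus $R_{j,J}=\epsilon_j^*$ and $R_{k,J\cup\{j\}}=\epsilon_k^*$, in the notation of (4).

By the Darmois–Skitovich theorem, two linear forms in independent variables are dependent if a non-Gaussian variable enters both. Here $\epsilon_j$ enters both, so $T(\epsilon_j^*,\epsilon_k^*)\ge\tau$.

Suppose no $\nu>0$ works. Then there is a sequence of such models and edges with $\nu_k,\nu_j\to0$. By uniform sub-Gaussianity and (6), we can pass to a subsequence on which $\beta_{k,j},\sigma_k,\sigma_j$ converge and the laws of $Z_k,Z_j$ converge in quadratic Wasserstein distance. The characteristic functions and their first two derivatives then converge.

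Both limiting laws have $\Delta=0$ near the origin, so they are Gaussian by Section 8. Under suitable couplings, $(\epsilon_j^*,\epsilon_k^*)$ converges in $L^2$ to a nondegenerate independent Gaussian pair. Hence $T(\epsilon_j^*,\epsilon_k^*)\to0$, a contradiction.

*The chain.* The matrix with rows $w_i^T$ has singular values in $[1/2,3/2]$, so Assumption 3 holds with $\lambda=4$. Assumption 4 holds with $b=1/2$ and a fixed $\nu>0$. The variables $X_p$ and $X_1$ are correlated. Applying (14) with $\tilde U=X_p-2^{1-p}X_1$ gives $0<T(X_p,X_1)\le C2^{-p}$. □

## 12 Proof for Lower Bound of Sample Complexity

We prove Lemma 9 by a standard testing argument. Let $\varphi$ be the standard normal density. Choose a smooth, even, compactly supported function $r$ with $|r|\le1$ and
$$\int r\varphi=\int x^2r\varphi=0\ne\int x^4r\varphi.$$
For $0<\vartheta\le1/2$, the density $f=\varphi(1+\vartheta r)$ is symmetric and has variance one. It is $2$-sub-Gaussian, by comparison of even moments.

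Its characteristic function is $e^{-t^2/2}(1+\vartheta Q(t))$, where $Q(t)=e^{t^2/2}\int e^{\mathrm itx}r\varphi$. Thus $\psi=1-\vartheta Q''+O(\vartheta^2)$ uniformly on $[-1/2,1/2]$. Since $Q^{(4)}(0)\ne0$, the mixed difference of $Q''$ does not vanish identically on any neighborhood of the origin. So the non-Gaussianity of $f$ is at least $c\vartheta$ for small $\vartheta$. Take $\vartheta=\nu/c$, which is permitted for $\nu\le\nu_0$.

Put $\bar b=\sqrt{1-b^2}$. Consider the pair $X_1=Z_1$, $X_2=bX_1+\bar bZ_2$, with $Z_1,Z_2\sim f$, and the reversed pair obtained by exchanging the two labels. Both have covariance eigenvalues $1\pm b$. In the coordinates $z_1=x_1$, $z_2=(x_2-bx_1)/\bar b$, their densities are
$$f(z_1)f(z_2)\qquad\text{and}\qquad f(\bar bz_1-bz_2)\,f(bz_1+\bar bz_2).$$
Both are at least $\varphi(z_1)\varphi(z_2)/4$. The Gaussian factor is rotation invariant and $r$ is Lipschitz, so they differ by at most $C\vartheta b\|z\|\varphi(z_1)\varphi(z_2)$. Their $\chi^2$ divergences, and hence their Kullback–Leibler divergences, are at most $Cb^2\nu^2$.

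Let $P_0$ consist of $N=\lfloor p/2\rfloor$ independent such pairs, with an isolated node of density $f$ if $p$ is odd. Let $P_i$ reverse pair $i$, and call its graph $G_i$. All these models belong to the stated subclass.

The events $\{\widehat G=G_i\}$, $1\le i\le N$, are disjoint and have total probability at most $\delta$ under $P_0$. So one of them has probability at most $\delta/N$ under $P_0$, and at least $1-\delta$ under $P_i$. The data processing inequality gives
$$Cnb^2\nu^2\ge n\,\mathrm{KL}(P_i\,\|\,P_0)\ge(1-\delta)\log\frac N\delta-\log2\ge\frac14\log\frac N\delta\ge\frac18\log\frac p\delta.$$
Here we used $\delta\le1/4$ and $p\le3N$. This proves Lemma 9, and Corollary 10 follows from Theorem 5. □
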